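# On the Suboptimality Gap in Reward-Free Reinforcement Learning with Linear $Q^*$

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning (RL), an agent explores without a reward and must afterwards plan for a reward that it is handed. Wang et al. [2020] proved that this takes $\Omega(2^H)$ episodes at horizon $H$ when only the optimal $Q$-function is linear in $d$ features, even in deterministic systems. We determine how far that lower bound extends to problems with a large suboptimality gap. Suppose that values lie in $[0,1]$ and every suboptimal action loses at least $\Delta$. In deterministic systems, polynomially many episodes suffice for every constant $\Delta$, and they do not suffice when $\Delta\to0$. If $\Delta=1/k$ and the rewards are linear or are multiples of $1/k$, then for two actions, accuracy $\varepsilon\le1/2$ and $H\ge 2k\log_2 d$, the minimax number of episodes is
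$$\big(\Theta(dH/k)\big)^{\lceil(1-\varepsilon)k\rceil}.$$
With random transitions, even a very large gap does not help. We construct two-action problems with $\Delta=0.9$ and $d=O(H^4)$ that require $2^H/5$ episodes, although the reward, $Q^*$ and $V^*$ are all linear. Standard RL has polynomial sample complexity under these assumptions.

## 1 Introduction

An RL agent normally lets the reward tell it where to explore. In reward-free RL [Jin et al., 2020] it cannot. The agent first collects trajectories with no reward, and only then receives a reward function and must return a near-optimal policy. A single dataset can therefore serve many tasks.

For large state spaces, the cost depends on what the features represent. Wang et al. [2020] gave a polynomial algorithm for linear MDPs, in which the features represent the transitions. They also showed that $\Omega(2^H)$ episodes are necessary when the features represent only $Q^*$, even in deterministic systems. In that setting standard RL needs $O(dH)$ episodes [Wen and Van Roy, 2013], and reward-free RL with a simulator needs $dH$ queries [Wang et al., 2020].

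Their hard instance is close to a goal-reaching task: $Q^*$ equals $1/2$ along one trajectory and is within $0.01$ of zero elsewhere. The small values come from inner products of nearly orthogonal features, and they look like an artifact of the construction. If they could be removed, hardness would hold for problems in which every action is either optimal or clearly worse. This suggests the following question:

> *Does reward-free RL with linear $Q^*$ remain exponentially hard when the suboptimality gap is large?*

The answer is no for deterministic systems and yes for stochastic ones.

**Our Contributions.** We normalize values to $[0,1]$, let $\Delta$ be a lower bound on every positive gap, let $\varepsilon$ be the accuracy, and write
$$\kappa=\lceil(1-\varepsilon)/\Delta\rceil .$$

Section 3 gives an algorithm for deterministic systems. For every constant $\Delta$, its sample complexity is polynomial in $d$, $H$ and the number of actions. If the rewards are linear or are multiples of $\Delta=1/k$, the degree in $dH$ is $\kappa$.

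Section 4 gives a matching lower bound. For these two kinds of rewards, the two-action minimax sample complexity lies between $0.8\,(dH/(192k))^\kappa$ and $(11dH/k)^\kappa$. For arbitrary real rewards we do not determine the degree, and show only that it lies between $\kappa$ and $2^{\kappa+1}-2$.

Section 5 gives a lower bound of $2^H/5$ episodes for stochastic MDPs with two actions, $\Delta=0.9$, $\varepsilon=0.4$ and $d=O(H^4)$, in which the reward, $Q^*$ and $V^*$ are linear. With $d=H^{O(\log H)}$, the same bound holds when reward is paid only at the last step.

These results have three consequences.

- **The inverse gap is an exponent.** In deterministic systems, any gap that tends to zero as $H$ grows, however slowly, rules out polynomial sample complexity. Standard RL and reward-free RL with a simulator need no gap at all.
- **Reward-free RL can succeed with features that encode only values.** For goal reaching in deterministic systems, where rewards and values are $0$ or $1$, the sample complexity is $\Theta(dH)$. The small nonzero values in the earlier hard instance are therefore essential.
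- **Random transitions can cost exponentially more.** With two actions, linear rewards, $\Delta=0.9$ and $\varepsilon=0.4$, deterministic systems need at most $2dH+1$ episodes. Stochastic ones can need $2^H/5$.

### 1.1 Related Work

The upper bound of Wang et al. [2020] for linear MDPs was sharpened by Wagenmaker et al. [2022] and Hu et al. [2023]. Zanette et al. [2020] and Chen et al. [2022] replaced linear transitions by Bellman completeness, which still constrains the dynamics. To our knowledge, Theorem 3.1 is the first polynomial reward-free guarantee under linear $Q^*$ that uses neither completeness nor a simulator. Wu et al. [2022] studied gaps in tabular reward-free RL, where the inverse gap enters as a multiplicative factor.

In standard RL, linear $Q^*$ alone is exponentially hard [Weisz et al., 2021a]. Y. Wang et al. [2021] showed that this persists with a constant gap, and theirs is the closest result to our Section 5. Their instance has exponentially many actions. Its reward function also identifies the optimal action, so it is no obstacle to a planner who is handed the reward. When both $Q^*$ and $V^*$ are linear, standard RL is polynomial [Du et al., 2021].

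We use several earlier ideas. Both lower bounds hide one bit in a rarely visited state, as Wang et al. [2020] do. Depth-first exploration of deterministic systems appears in Krishnamurthy et al. [2016], and products of linear forms are used for planning by Weisz et al. [2021b]. Our counting arguments use the triangular criterion for linear independence [Babai and Frankl, 1992] and a recursion modelled on the proof of the Sauer–Shelah lemma. Section 5 uses standard polynomial fingerprinting.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$.

### 2.1 Episodic Reinforcement Learning

An MDP has horizon $H$, actions $\{0,\dots,A-1\}$ with $A\ge2$, a fixed initial state $s_1$, transitions $P_h$, and rewards $r_h(s,a)\in[0,1]$. States at different levels are regarded as distinct. The MDP is a *deterministic system* if its transitions are deterministic. As in Wang et al. [2020], a policy maps each state to an action.

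Let $Q_h^*$ and $V_h^*$ be the optimal value functions, and let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. Telescoping gives
$$V_1^*(s_1)-V_1^\pi(s_1)=\mathbb E_\pi\sum_{h=1}^H\mathrm{gap}_h(s_h,a_h).\tag{1}$$
The policy $\pi$ is *$\varepsilon$-optimal* if this quantity is at most $\varepsilon$. Along any trajectory of a deterministic system, $Q_h^*(s_h,a_h)$ is nonincreasing in $h$, and
$$\sum_{u\le h}\mathrm{gap}_u(s_u,a_u)=V_1^*(s_1)-\sum_{u<h}r_u(s_u,a_u)-Q_h^*(s_h,a_h).\tag{2}$$

### 2.2 Linear Function Approximation

The agent knows a feature extractor $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$. The following two assumptions are always in force.

**Assumption 2.1 (Linear $Q^*$).** There is a parameter $\theta=(\theta_1,\dots,\theta_H)$ with $\|\theta_h\|_2\le\sqrt d$ and $Q_h^*(s,a)=\langle\phi(s,a),\theta_h\rangle$ for all $h,s,a$.

**Assumption 2.2 (Gap).** For all $h,s,a$, we have $V_h^*(s)\le1$ and $\mathrm{gap}_h(s,a)\in\{0\}\cup[\Delta,1]$, where $\Delta>0$.

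As usual, ties between actions are allowed. Our sharp upper bounds use one of two further assumptions.

**Assumption 2.3 (Linear reward).** There are $\eta_h$ with $\|\eta_h\|_2\le\sqrt d$ and $r_h(s,a)=\langle\phi(s,a),\eta_h\rangle$.

**Assumption 2.4 (Quantized reward).** $\Delta=1/k$ for an integer $k$, and every reward is a multiple of $1/k$.

Assumption 2.3 is the reward half of the linear MDP assumption. It follows from Assumption 2.1 when reward is paid only at level $H$. After rescaling, Assumption 2.4 covers tasks with at most $k$ unit rewards per episode. It makes the condition on the gaps automatic.

### 2.3 Reward-Free RL

A reward is *admissible* if, together with the true transitions, it satisfies the assumptions in force.

**Exploration Phase.** The agent knows $\phi$, $\Delta$ and $\varepsilon\in[0,1)$. It runs at most $K$ episodes and observes only states and actions.

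**Planning Phase.** The agent receives an admissible reward and outputs a policy without further interaction.

The *minimax sample complexity* is the least $K$ for which some algorithm outputs an $\varepsilon$-optimal policy with probability at least $0.9$ on every instance. Our upper bounds hold with certainty for all admissible rewards at once. Our lower bounds hold for a single reward that is fixed before exploration and shown in full to the planner.

## 3 Reward-Free RL for Deterministic Systems

### 3.1 The Algorithm

For any $\theta\in\mathbb R^{dH}$, define the predicted gap
$$g_h^\theta(s,a)=\max_{a'}\langle\phi(s,a')-\phi(s,a),\theta_h\rangle .$$
After a partial trajectory $s_1,a_1,\dots,s_h$, call an action $a$ *affordable for $\theta$* if
$$\sum_{u<h}g_u^\theta(s_u,a_u)+g_h^\theta(s_h,a)\le\varepsilon .$$
If all earlier actions were affordable, then so is any action with zero predicted gap. Let $\tau(\theta)$ be the trajectory of the true system that always takes the smallest affordable action.

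A *candidate* is a triple $(P',r',\theta)$ of deterministic transitions, rewards and a parameter that together satisfy the assumptions in force.

> **Algorithm 1: Exploration Phase**
>
> 1. Let $\mathcal W$ be the set of all candidates.
> 2. While $\mathcal W\ne\emptyset$:
>    1. Start an episode and set $\mathcal W'\leftarrow\mathcal W$.
>    2. At each level, let every candidate in $\mathcal W'$ propose its smallest affordable action. Take the smallest proposal, and keep in $\mathcal W'$ only the candidates that made it.
>    3. Record the trajectory. Delete from $\mathcal W$ all members of $\mathcal W'$ and all candidates that contradict an observed transition.

> **Algorithm 2: Planning Phase**
>
> Given $r$, return the policy that replays a recorded trajectory with the largest total reward.

**Exploration Phase.** Algorithm 1 is a depth-first search that enters a branch only if a surviving candidate needs it. We bound its number of episodes and make no claim about its running time.

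**Planning Phase.** Algorithm 2 uses the reward only on recorded state-action pairs.

### 3.2 Analysis

**Theorem 3.1.** *In a deterministic system, Algorithms 1 and 2 return an $\varepsilon$-optimal policy for every admissible reward. With $\kappa=\lceil(1-\varepsilon)/\Delta\rceil$, the number of episodes $K$ satisfies the following bounds.*

*(a) Under Assumptions 2.1 and 2.2, $\;K\le(2A)^\kappa(dH)^{2^{\kappa+1}-2}$.*

*(b) If Assumption 2.3 is also in force, $\;K\le\sum_{m=0}^{\kappa}\binom Hm\big(2d(A-1)\big)^m$.*

*(c) If Assumption 2.4 is also in force, $\;K\le\binom{(d+1)H+\kappa}{\kappa}$.*

Write $(s_h^j,a_h^j)_{h\le H}$ for the $j$-th recorded trajectory, and let $\phi_h^j=\phi(s_h^j,a_h^j)$. Let $t(i,j)$ be the first level at which trajectories $i$ and $j$ take different actions. All three bounds rest on the following lemma.

**Lemma 3.1.** *The recorded action sequences are strictly increasing in lexicographic order. For the parameter $\theta$ of every admissible reward, $\tau(\theta)$ is recorded. Moreover, for each $j\in[K]$ there is a candidate $(P^j,r^j,\theta^j)$ such that $\tau(\theta^j)$ is trajectory $j$ and the following hold for all $i<j$, where $t=t(i,j)$ and $g_h(i,j)=g_h^{\theta^j}(s_h^i,a_h^i)$.*

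1. *Trajectory $i$ is a trajectory of $P^j$.*
2. *The action $a_t^i$ is not affordable for $\theta^j$, and $g_t(i,j)>g_t(j,j)\ge0$.*
3. *At most $\kappa-1$ levels $h>t$ have $g_h(i,j)\neq0$.*

Correctness follows at once, since $\tau(\theta)$ is $\varepsilon$-optimal by (1) when $\theta$ is the true parameter.

To bound $K$, we show that a large tree of trajectories with low-dimensional features must violate part 3. With linear rewards, the gaps at each level form a low-rank matrix, and we track the ranks of entrywise products of these matrices through the tree. With quantized rewards, we attach to each trajectory a polynomial of degree at most $\kappa$ and prove linear independence. In general, only the difference between two actions is linear in $\theta$. A nonzero difference does not say which action is worse, so the argument must follow both branches, and the degree doubles at each stage. The proofs are in Appendix A.

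## 4 Lower Bound for Deterministic Systems

We now show that the exponent $\kappa$ cannot be improved.

**Theorem 4.1.** *Let $k\ge1$, $d\ge12$ and $H\ge2k\log_2d$ be integers, let $\varepsilon\in[0,1)$, and let $\kappa=\lceil(1-\varepsilon)k\rceil$. There is a family of two-action deterministic systems and rewards, satisfying Assumptions 2.1–2.4 with $\Delta=1/k$, whose minimax sample complexity is at least*
$$0.8\binom k\kappa^{-1}\Big(\frac{dH}{48k}\Big)^{\kappa}.$$

**Corollary 4.1.** *Suppose in addition that $\varepsilon\le1/2$. Consider deterministic systems with $\Delta=1/k$ and either linear rewards and two actions, or quantized rewards and any number of actions. The minimax sample complexity $K^*$ satisfies*
$$0.8\Big(\frac{dH}{192k}\Big)^{\kappa}\le K^*\le\Big(\frac{11dH}{k}\Big)^{\kappa}.$$

Taking $d=12$ and $k=\lfloor H/32\rfloor$ gives $2^{\Omega(H)}$ episodes in constant dimension. Taking $d=12$ and $k=\lfloor\min\{1/\Delta,\sqrt H\}\rfloor$ gives a superpolynomial bound whenever $\Delta\to0$ as $H\to\infty$.

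**State Space and Action Space.** The actions are $0$ and $1$. Let $w=2^b$ be the largest power of two with $8w+4\le d$, and put
$$L=\lfloor H/k\rfloor,\qquad n=L-b-2 .$$
The first $kL$ levels form $k$ blocks of length $L$. A state consists of the full action history and a label. The labels are $\mathsf{lane}(c)$, $\mathsf{door}(c)$, $\mathsf{trap}(c)$ and $\mathsf{pay}(c)$ for bit strings $c$, together with $\mathsf{idle}$ and $\mathsf{dead}$.

**Transition.** We first describe a reference system $\mathcal M_0$. In each block the agent chooses one of $w$ lanes and one of $n$ times at which to leave it.

- The block starts at $\mathsf{lane}(\emptyset)$. The first $b$ actions are appended to the label, which becomes $\mathsf{lane}(c)$ with $c\in\{0,1\}^b$.
- At step $b+v$ of the block, for $v\in[n]$, action $1$ at $\mathsf{lane}(c)$ leads to $\mathsf{door}(c)$. We call this *exit $(c,v)$*. Action $0$ stays in the lane, or leads to $\mathsf{idle}$ if $v=n$.
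- Under either action, $\mathsf{door}(c)\to\mathsf{pay}(c)\to\mathsf{idle}\to\mathsf{idle}$.
- At the end of a block, every label except $\mathsf{dead}$ is instead reset to $\mathsf{lane}(\emptyset)$. After block $k$ the label is $\mathsf{dead}$, which is absorbing.

The label $\mathsf{trap}(c)$ exists at the same levels as $\mathsf{door}(c)$ and is never reached in $\mathcal M_0$. Note that an action sequence determines at most one exit per block.

**Feature Extractor.** Each level has at most $4w+2$ labels. Let $\phi(s,a)$ be the standard basis vector indexed by the label of $s$ and the action $a$. This uses at most $8w+4\le d$ coordinates. The features ignore the history.

**The Hard MDPs.** Let $z=(z_1,\dots,z_k)$ specify one exit per block, and let $\sigma\in\{0,1\}$. An action sequence has a *match* in block $l$ if it takes exit $z_l$ there. The system $\mathcal M_{z,\sigma}$ differs from $\mathcal M_0$ in two ways:

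- The action that completes the $\kappa$-th match leads to $\mathsf{trap}(c)$ in place of $\mathsf{door}(c)$.
- At $\mathsf{trap}(c)$, action $\sigma$ leads to $\mathsf{pay}(c)$ and the other action leads to $\mathsf{dead}$.

**The Reward Function.** If $z_l=(c,v)$, then $r^z$ pays $1/k$ at the label $\mathsf{pay}(c)$ at step $b+v+2$ of block $l$. All other rewards are zero.

**Proof of Hardness.** A trap has the same optimal value as the door it replaces, so $Q^*$ depends only on the label and the action. The reward tells the planner where the traps are, but not how to pass them. Any policy that avoids them collects fewer than $\kappa$ rewards. The following lemma, which isolates the argument of Wang et al. [2020], then applies.

**Lemma 4.1.** *Let $\mathcal M_0$ and $\mathcal M_{z,\sigma}$, for $z$ in a finite set and $\sigma\in\{0,1\}$, share their states, actions, initial state and features. Let the reward $r^z$ be independent of $\sigma$. Suppose each $z$ has a set of "triggering" action prefixes such that:*

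1. *an episode of $\mathcal M_{z,\sigma}$ evolves as in $\mathcal M_0$ until a triggering prefix is played;*
2. *each action sequence has a triggering prefix for at most a fraction $p$ of all $z$;*
3. *no policy is $\varepsilon$-optimal for $r^z$ in both $\mathcal M_{z,0}$ and $\mathcal M_{z,1}$.*

*Then the minimax sample complexity of the family $(\mathcal M_{z,\sigma},r^z)$ is at least $0.8/p$.*

Appendix B proves the lemma and verifies its conditions with $p=\binom k\kappa(wn)^{-\kappa}$.

## 5 Lower Bound for Stochastic Systems

**Theorem 5.1.** *For every $H\ge4$ there is a family of two-action MDPs and rewards satisfying Assumptions 2.1–2.3 with $\Delta=0.9$, in which $V_h^*(s)$ is also linear in $\phi(s,0)$, and whose minimax sample complexity at $\varepsilon=0.4$ is at least $2^H/5$. The family can be chosen so that either*

*(a) $d=O(H^4)$, or*

*(b) $d=H^{O(\log H)}$ and all rewards before level $H$ are zero.*

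Low-dimensional features must sometimes confuse a wrong history with the right one, and each confusion creates a state with a large gap. In a deterministic system a trajectory can string many such states together, which is what Theorem 3.1 exploits. Here fresh randomness decides where the confusions occur, so no policy can steer toward them.

In (a), all values are at most one, but the total reward exceeds one on some trajectories. Part (b) shows that a superpolynomial lower bound does not depend on this.

**State Space and Transition.** Let $n=H-2$ and $\alpha=0.9$. Choose a prime $q\in[10n^2,20n^2]$ and put $\gamma=n/q$, so that $n\gamma\le0.1$.

In the reference MDP $\mathcal M_0$, at each level $h\le n$ the agent plays $x_h\in\{0,1\}$, and then a fresh uniform $\omega_h\in\mathbb F_q$ is drawn. The state at level $h\le n+1$ is $(x_{<h},\omega_{<h})$. Both actions at level $n+1$ carry $(x,\omega)$ to level $H$. There are three further states: $\mathsf{trap}$ at level $n+1$, and $\mathsf{win}$ and $\mathsf{dead}$ at level $H$.

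**The Hard MDPs.** For $z\in\{0,1\}^n$ and $\sigma\in\{0,1\}$, the MDP $\mathcal M_{z,\sigma}$ sends the agent to $\mathsf{trap}$ if its first $n$ actions equal $z$. From there, action $\sigma$ leads to $\mathsf{win}$ and the other action leads to $\mathsf{dead}$.

**The Reward Function.** For an interval $J\subseteq[n]$ with right endpoint $t$, define the fingerprint test
$$B_J=\mathbf 1\Big\{\sum_{u\in J}(x_u-z_u)\,\omega_t^{u-1}=0\text{ in }\mathbb F_q\Big\},\qquad p_J=\mathbb E_{\omega_t}B_J,$$
and set $B_{[0]}=1$. A nonzero polynomial of degree less than $n$ has fewer than $n$ roots. Hence
$$B_J=p_J=1\ \text{ if }x_J=z_J,\qquad p_J\le\gamma\ \text{ otherwise.}\tag{3}$$

For part (a), the reward at level $h\le n$ is
$$r_h=\alpha\big(\gamma+B_{[h-1]}\mathbf 1\{x_h=z_h\}-p_{[h]}\big).$$
At level $H$ it is $\alpha B_{[n]}$ at $(x,\omega)$ and $\alpha$ at $\mathsf{win}$. All other rewards are zero.

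For part (b), split $[n]$ recursively into halves, as evenly as possible, down to singletons. Write $I^-$ and $I^+$ for the left and right halves of an interval $I$, and define
$$X_{\{h\}}=\mathbf 1\{x_h\ne z_h\},\qquad X_I=(1+p_{I^-}-B_{I^-})\,X_{I^-}+B_{I^-}X_{I^+}.\tag{4}$$
The reward at level $H$ is $1-\alpha X_{[n]}$ at $(x,\omega)$ and $1$ at $\mathsf{win}$. All other rewards are zero.

In (4), errors in the right half count only if the left half passes its test. If a wrong left half passes, its own penalty is almost entirely forgiven, which keeps the total bounded. The coefficient of $X_{I^-}$ has mean one, so this forgiveness does not change any gap.

**Feature Extractor.** For a fixed state and action, $B_J$ and $p_J$ are functions of $z$ that lie in a space of dimension at most $q^2$ depending only on $J$. Each term of the rewards and values involves one test in (a), and at most $\lceil\log_2n\rceil$ tests in (b). This gives the stated dimensions.

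**Proof of Hardness.** The first deviation from $z_1,\dots,z_n,\sigma$ has gap at least $0.9$, and an action sequence reaches the trap for only one $z$. Lemma 4.1 therefore applies with $p=2^{-n}$. The details are in Appendix C.

## 6 Conclusion

The exponential lower bound of Wang et al. [2020] extends to a gap of $0.9$ when transitions are random, and it cannot extend to any constant gap when they are deterministic. In deterministic systems with linear or quantized rewards and gap $1/k$, the sample complexity has degree exactly $\lceil(1-\varepsilon)k\rceil$ in $dH$. We leave open whether arbitrary real rewards have the same degree, and whether Theorem 5.1(b) holds with $d$ polynomial in $H$.

## A Missing Proofs in Section 3

We write $Q^j$ and $V^j$ for the optimal value functions of the candidate $(P^j,r^j,\theta^j)$. We use the *triangular criterion*: if $f_j(\theta^j)\ne0$ for all $j$ in an index set, and $f_i(\theta^j)=0$ for all $i<j$ in that set, then the functions $f_j$ are linearly independent.

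### A.1 Proof of Lemma 3.1

By induction on the level, an episode follows the lexicographically smallest $\tau(\theta)$ among the candidates in $\mathcal W$. At its end, $\mathcal W'$ is the nonempty set of all candidates in $\mathcal W$ with that trajectory. These are deleted, so the action sequences increase strictly and the algorithm stops. A candidate with the true transitions is never contradicted, so it is deleted only when its trajectory is recorded.

Choose $(P^j,r^j,\theta^j)$ from $\mathcal W'$ at the end of episode $j$. It survived all earlier episodes, which gives part 1. It need not agree with the new transitions seen in episode $j$, and we never assume that it does.

For part 2, note that $a_t^i<a_t^j$ and that $a_t^j$ is the smallest affordable action. So $a_t^i$ is not affordable, and its predicted gap is the larger of the two.

For part 3, the numbers $g_h(i,j)$ are the gaps along a trajectory of candidate $j$. By (2) they sum to at most $1$. Those with $h\le t$ sum to more than $\varepsilon$, so the others sum to less than $1-\varepsilon$. Each nonzero term is at least $\Delta$. Hence there are fewer than $(1-\varepsilon)/\Delta$ nonzero terms after level $t$, that is, at most $\kappa-1$. ∎

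### A.2 Proof of Theorem 3.1(a)

An *$(m,h)$-certificate for $j$* is a homogeneous polynomial $f$ of degree $2^m-1$ on $\mathbb R^{dH}$ with two properties:

- $f(\theta^j)\neq0$.
- Whenever $f(\theta)\ne0$, some trajectory $i\le j$ shares its first $h-1$ actions with trajectory $j$ and has $g_u^\theta(s_u^i,a_u^i)>0$ at $m$ or more levels $u\ge h$.

Call a set of indices an *$m$-family* if, for some common $h$, each index has an $(m,h)$-certificate and their action prefixes of length $h-1$ are distinct. Let $N_m$ be the largest size of an $m$-family, or $1$ if that size is zero. Taking $h=H+1$ and $f=1$ shows that $K\le N_0$.

The certificates $f_j$ of an $m$-family lie in a space of dimension at most $R_m=(dH)^{2^m-1}$. By the triangular criterion, any $R_m+1$ members include a pair $i<j$ with $f_i(\theta^j)\ne0$. For this pair, $t=t(i,j)<h$.

Suppose first that $m=\kappa$. The certificate $f_i$ gives a trajectory $i'\le i$ with $t(i',j)=t$ and with $g_u(i',j)>0$ at $\kappa$ levels $u>t$. This contradicts Lemma 3.1(3). Therefore $N_\kappa\le R_\kappa$.

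Now let $m<\kappa$. We claim that
$$f(\theta)=\langle\phi_t^j-\phi_t^i,\theta_t\rangle\,f_i(\theta)\,f_j(\theta)$$
is an $(m+1,t)$-certificate for $j$. Its degree is $2^{m+1}-1$. At $\theta^j$ its first factor is $g_t(i,j)-g_t(j,j)>0$, so $f(\theta^j)\ne0$. If $f(\theta)\ne0$, then one of $a_t^i$ and $a_t^j$ has a positive predicted gap under $\theta$. The certificate of that branch supplies a trajectory that takes this action and has $m$ more positive gaps at levels $u\ge h>t$. This proves the claim.

Sort the members of a largest $m$-family and form $\lfloor N_m/(R_m+1)\rfloor$ consecutive groups of size $R_m+1$. Each group gives one pair. If pairs $i_1<j_1<i_2<j_2<\cdots$ all split at level $t$ after the same prefix, then
$$a_t^{i_1}<a_t^{j_1}\le a_t^{i_2}<a_t^{j_2}\le\cdots,$$
so there are at most $A-1$ of them. Keep one pair per prefix, and then keep the pairs with the most common level $t$. Their larger indices form an $(m+1)$-family. Thus
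$$N_m\le(R_m+1)\big((A-1)HN_{m+1}+1\big)\le2AHR_mN_{m+1}.$$
Iterating gives
$$K\le(2AH)^\kappa\prod_{m=0}^\kappa R_m=(2AH)^\kappa(dH)^{2^{\kappa+1}-\kappa-2}\le(2A)^\kappa(dH)^{2^{\kappa+1}-2}.\qquad∎$$

### A.3 Proof of Theorem 3.1(b)

Let $\eta^j$ be the reward parameter of candidate $j$. Define $K\times K$ matrices by
$$G_1(i,j)=V_1^j(s_1)-\langle\phi_1^i,\theta_1^j\rangle,$$
$$G_h(i,j)=\langle\phi_{h-1}^i,\theta_{h-1}^j-\eta_{h-1}^j\rangle-\langle\phi_h^i,\theta_h^j\rangle\qquad(h\ge2).$$
Each has rank at most $2d$, and row $i$ of $G_h$ depends only on the first $h$ actions of trajectory $i$. For $i<j$, Lemma 3.1(1) and the Bellman equation show that the first term equals $V_h^j(s_h^i)$. Hence $G_h(i,j)=g_h(i,j)$ for $i<j$.

For $S\subseteq[H]$, let $G_S$ be the entrywise product of the matrices $G_h$ with $h\in S$, where $G_\emptyset$ is the all-ones matrix. Its rank is at most $(2d)^{|S|}$. For $I\subseteq[K]$, let $\rho_S(I)$ be the rank of the principal submatrix $G_S[I,I]$.

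A *level-$h$ cluster* is a maximal set of indices whose trajectories share their first $h-1$ actions. For such a cluster $I$, define
$$\Phi_h(I)=\sum_{S\subseteq\{h,\dots,H\},\ |S|\le\kappa}(A-1)^{|S|}\rho_S(I).$$
Since the trajectories are in lexicographic order, $I$ splits into consecutive level-$(h+1)$ clusters $I_1<\dots<I_b$ with $b\le A$. We claim that
$$\sum_{c=1}^b\Phi_{h+1}(I_c)\le\Phi_h(I).\tag{5}$$

Fix $S\subseteq\{h+1,\dots,H\}$ with $|S|\le\kappa$. For $c<b$, let $U_c=G_S[I_c,\,I_{c+1}\cup\dots\cup I_b]$. Replacing all the $U_c$ by zero makes $G_S[I,I]$ block triangular. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, so
$$\sum_{c=1}^b\rho_S(I_c)\le\rho_S(I)+\sum_{c<b}\operatorname{rank}U_c.\tag{6}$$
Every entry $(i,j)$ of $U_c$ has $i<j$ and $t(i,j)=h$. There are two cases.

- If $|S|=\kappa$, then $U_c=0$ by Lemma 3.1(3).
- If $|S|<\kappa$, consider the corresponding block of $G_h$. It is constant down each column, and its entries are nonzero by Lemma 3.1(2). So the corresponding block of $G_{S\cup\{h\}}$ is $U_c$ with its columns rescaled by nonzero numbers. Hence $\operatorname{rank}U_c\le\rho_{S\cup\{h\}}(I)$.

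Multiplying (6) by $(A-1)^{|S|}$ and summing over $S$ proves (5).

The level-$(H+1)$ clusters are singletons, and each has $\Phi_{H+1}=1$. Applying (5) at every level gives
$$K\le\Phi_1([K])\le\sum_{m=0}^\kappa\binom Hm\big(2d(A-1)\big)^m.\qquad∎$$

### A.4 Proof of Theorem 3.1(c)

Here $\kappa=k-\lfloor k\varepsilon\rfloor$, and all values of all candidates are multiples of $1/k$. Fix $j\ge2$ and let $T_j=t(j-1,j)$. By the lexicographic order, $t(i,j)\le T_j$ for every $i<j$.

For $h\le T_j$, define the number of reward units that candidate $j$ still needs:
$$n_h^j=kV_1^j(s_1)-\lfloor k\varepsilon\rfloor-k\sum_{u<h}r_u^j(s_u^j,a_u^j).$$
These integers are nonincreasing in $h$ and are at most $\kappa$. Up to the state $s_{T_j}^j$, trajectory $j$ coincides with trajectory $j-1$ and so follows $P^j$. By (2), for $h\le T_j$,
$$a\text{ is affordable for }\theta^j\text{ at }s_h^j\iff kQ_h^j(s_h^j,a)\ge n_h^j.\tag{7}$$
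The action $a_{T_j}^{j-1}$ is not affordable, so $n_{T_j}^j\ge1$.

Let $m=n_1^j\in[\kappa]$. For $l\in[m]$, let $t_l$ be the last level $h\le T_j$ with $n_h^j\ge l$. Call the sequence $t_1\ge\dots\ge t_m$ the *profile* of $j$, and define
$$F_j(\theta)=\prod_{l=1}^m\Big(k\langle\phi_{t_l}^j,\theta_{t_l}\rangle-(l-1)\Big).$$
All actions of trajectory $j$ are affordable for $\theta^j$. By (7), every factor is at least $1$ at $\theta^j$, so $F_j(\theta^j)\ne0$.

Let $2\le i<j$ have the same profile, and suppose that $F_i(\theta^j)\ne0$. By Lemma 3.1(1), the numbers $y_h=kQ_h^j(s_h^i,a_h^i)$ are nonnegative integers, nonincreasing in $h$. The first factor is nonzero, so $y_{t_1}\ge1$. If $y_{t_{l-1}}\ge l-1$, then $y_{t_l}\ge l-1$ by monotonicity, and the $l$-th factor rules out equality. By induction, $y_{t_l}\ge l$ for all $l\in[m]$.

Now take $t=t(i,j)$ and $l=n_t^j\in[m]$. Then $t_l\ge t$, so $y_t\ge y_{t_l}\ge n_t^j$. By (7), $a_t^i$ is affordable for $\theta^j$, contradicting Lemma 3.1(2). Hence $F_i(\theta^j)=0$, and the polynomials of any one profile are linearly independent.

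A profile is determined by the number of times $\mu_h$ that each level $h$ occurs in it. Its polynomials have degree at most $\mu_h$ in $\theta_h$, so it is the profile of at most $\prod_h\binom{d+\mu_h}{\mu_h}$ indices. Assign the empty profile to $j=1$. Then
$$K\le\sum_{\mu_1+\dots+\mu_H\le\kappa}\ \prod_{h=1}^H\binom{d+\mu_h}{\mu_h}=\binom{(d+1)H+\kappa}{\kappa},$$
since both sides of the equality count monomials of degree at most $\kappa$ in $H$ groups of $d+1$ variables. ∎

## B Missing Proofs in Section 4

**Proof of Lemma 4.1.** Consider an algorithm that uses at most $K$ episodes. Couple its runs on all the MDPs by using the same random bits for the algorithm and the same transition noise. Fix this randomness.

The run on $\mathcal M_0$ plays at most $K$ action sequences. By condition 2, for at least a fraction $1-Kp$ of all $z$, none of them has a triggering prefix. For such a $z$, condition 1 shows that the data are the same in $\mathcal M_{z,0}$ and $\mathcal M_{z,1}$. The reward is also the same, so the output policy is the same. By condition 3 it fails in at least one of the two.

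The success probability for uniformly random $(z,\sigma)$ is therefore at most $(1+Kp)/2$. This is below $0.9$ unless $K\ge0.8/p$. ∎

**Proof of Theorem 4.1.** We first check the assumptions. By backward induction, $Q_h^*$ in $\mathcal M_{z,\sigma}$ depends only on the label and the action. Indeed, the reward depends only on the level and the label, and the history affects the next label only by choosing between $\mathsf{door}(c)$ and $\mathsf{trap}(c)$. Both of these have the optimal value of $\mathsf{pay}(c)$ at the following level, because $\mathsf{dead}$ has value zero.

Reward is paid at only one level per block, so all values lie in $\{0,1/k,\dots,1\}$. The coordinates of $\theta_h$ and $\eta_h$ are the values of $Q_h^*$ and $r_h$, so both vectors have norm at most $\sqrt d$. Assumptions 2.1–2.4 follow. Taking every exit $z_l$ and playing $\sigma$ at the trap shows that $V_1^*(s_1)=1$.

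We now apply Lemma 4.1, calling a prefix triggering if it completes the $\kappa$-th match. Condition 1 holds by construction. For uniformly random $z$, a fixed action sequence matches in each block independently, with probability at most $1/(wn)$. So condition 2 holds with $p=\binom k\kappa(wn)^{-\kappa}$.

For condition 3, a policy follows the same trajectory for both values of $\sigma$ until it acts at a trap. If it meets no trap, it has at most $\kappa-1$ matches. If it meets one, then for one value of $\sigma$ it moves to $\mathsf{dead}$ after collecting $\kappa-1$ rewards. In both cases its return for some $\sigma$ is at most $(\kappa-1)/k<1-\varepsilon$.

Finally, the maximality of $w$ gives $w>(d-4)/16\ge d/24$. Also $b\le\log_2d-3$, so
$$n\ge H/k-\log_2d\ge H/(2k).$$
Hence $wn\ge dH/(48k)$, and the theorem follows. ∎

**Proof of Corollary 4.1.** We have $k/2\le\kappa\le k\le H$. The lower bound follows from Theorem 4.1 and $\binom k\kappa\le2^k\le4^\kappa$. Any extra actions can be made copies of action $0$. For the upper bound, Theorem 3.1(b) with $A=2$ gives $(2edH/\kappa)^\kappa$, and Theorem 3.1(c) gives $(e(d+2)H/\kappa)^\kappa$. Both are at most $(4edH/k)^\kappa\le(11dH/k)^\kappa$. ∎

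## C Missing Proofs in Section 5

**Proof of Theorem 5.1.** Let $W(x,\omega)$ denote the reward at the level-$H$ state $(x,\omega)$. In both parts, $W(z,\omega)$ equals the reward at $\mathsf{win}$ for every $\omega$. So $\mathsf{trap}$ has the same optimal value as the states it replaces, and we may compute the values at levels $h\le n$ in $\mathcal M_0$. At levels $n+1$ and $H$, the only positive gap is at $\mathsf{trap}$. It equals $0.9$ in (a) and $1$ in (b).

*Values in part (a).* If $x_{\le h}=z_{\le h}$, then $r_h=\alpha\gamma$ by (3). Otherwise $p_{[h]}\le\gamma$, so $0\le r_h\le\alpha(1+\gamma)\le1$. Starting from $V_{n+1}^*=\alpha B_{[n]}$ and using $\mathbb E_{\omega_h}B_{[h]}=p_{[h]}$, backward induction gives
$$Q_h^*=\alpha\big((n+1-h)\gamma+B_{[h-1]}\mathbf 1\{x_h=z_h\}\big),$$
$$V_h^*=\alpha\big((n+1-h)\gamma+B_{[h-1]}\big).$$
Thus $V_h^*\le0.99$, and $\mathrm{gap}_h=\alpha B_{[h-1]}\mathbf 1\{x_h\ne z_h\}\in\{0,0.9\}$.

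*Values in part (b).* Both coefficients in (4) are nonnegative, and $X_I=0$ whenever $x_I=z_I$. If $x$ and $z$ agree on $I^-$, then $X_I=X_{I^+}$. Otherwise the two coefficients sum to $1+p_{I^-}\le1+\gamma$. By induction,
$$0\le X_{[n]}\le(1+\gamma)^n\le e^{0.1}<1/\alpha .$$
So all rewards and values lie in $[0,1]$.

Expanding (4) gives $X_{[n]}=\sum_{u=1}^n\mathbf 1\{x_u\ne z_u\}\,C_uD_u$, where
$$C_u=\prod_{I:\,u\in I^+}B_{I^-},\qquad D_u=\prod_{I:\,u\in I^-}(1+p_{I^-}-B_{I^-}).$$
The factor $C_u\in\{0,1\}$ is determined by the state at level $u$. The intervals $I^-$ in $D_u$ have distinct right endpoints $t\ge u$. The factor with endpoint $t$ is determined by $(x_{\le t},\omega_t)$ and has conditional mean one given $(x_{\le t},\omega_{<t})$.

Let $D_{u,h}$ be the product of those factors of $D_u$ with $t<h$, so that $D_{h,h}=1$. Condition on the state and action at level $h$. For $u\le h$, the $u$-th term of $X_{[n]}$ has conditional mean $\mathbf 1\{x_u\ne z_u\}C_uD_{u,h}$ under every policy. For $u>h$, the $u$-th term is nonnegative and vanishes if the agent plays $z_u$. Therefore
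$$Q_h^*=1-\alpha\sum_{u\le h}\mathbf 1\{x_u\ne z_u\}\,C_uD_{u,h},$$
and $V_h^*$ is the same expression with the sum over $u<h$. Thus $\mathrm{gap}_h=\alpha C_h\mathbf 1\{x_h\ne z_h\}\in\{0,0.9\}$.

*Dimension.* For an interval $J$, let $\mathcal U_J$ be the span of the $q^2$ functions
$$z\mapsto\mathbf 1\Big\{\sum_{u\in J}z_u\,\omega^{u-1}=v\Big\},\qquad\omega,v\in\mathbb F_q .$$
It contains the constants. For any fixed actions and noise, it also contains $B_J$ and $p_J$.

Fix a level $h$, and view each of $r_h$, $Q_h^*$ and $V_h^*$ as a matrix with rows $(s,a)$ and columns $(z,\sigma)$. The states $\mathsf{trap}$, $\mathsf{win}$ and $\mathsf{dead}$ contribute at most four rows. We bound the span of the other rows.

- In (a), for $h\le n$ they lie in the span of $\mathcal U_{[h]}$ and the products of $\mathcal U_{[h-1]}$ with functions of $z_h$. For $h>n$ they lie in $\mathcal U_{[n]}$. The dimension is at most $3q^2$.
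- In (b), the $u$-th term is a function of $z_u$ times at most $\lceil\log_2n\rceil$ factors from spaces $\mathcal U_J$ that depend only on $u$ and $h$. The dimension is at most $1+2nq^{2\lceil\log_2n\rceil}$.

Row rank equals column rank. So the columns of the three matrices span a space $\mathcal F_h$ of functions of $(s,a)$ whose dimension $d_h$ is $O(H^4)$ in (a) and $H^{O(\log H)}$ in (b). Put $d=\max_hd_h$.

*Normalization.* A basis of $\mathcal F_h$ assigns a vector in $\mathbb R^{d_h}$ to each pair $(s,a)$, and these vectors span $\mathbb R^{d_h}$. By the theorem of John [1948], every origin-symmetric convex body in $\mathbb R^{d_h}$ has an invertible linear image that lies between the Euclidean balls of radius $d_h^{-1/2}$ and $1$. Apply this to the symmetric convex hull of the vectors, and let $\phi(s,a)$ be their images, padded with zeros.

Then $\|\phi(s,a)\|_2\le1$. Every $f\in\mathcal F_h$ with $|f|\le1$ equals $\langle\phi,\theta\rangle$ for some $\theta$ with $d_h^{-1/2}\|\theta\|_2\le1$. These features do not depend on $(z,\sigma)$. They give Assumptions 2.1 and 2.3 and the linearity of $V^*$.

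*Hardness.* Apply Lemma 4.1 with $z$ itself as the only triggering prefix. Conditions 1 and 2 hold with $p=2^{-n}$.

For condition 3, fix a policy and let $E_\sigma$ be the event that its first $n+1$ actions are $z_1,\dots,z_n,\sigma$. The events $E_0$ and $E_1$ are disjoint, and their probabilities are the same in $\mathcal M_{z,0}$ and $\mathcal M_{z,1}$. So $\Pr[E_\sigma]\le1/2$ for some $\sigma$.

While the actions follow $z$, every fingerprint test passes by (3). Hence outside $E_\sigma$, the first deviation has gap at least $0.9$ in $\mathcal M_{z,\sigma}$. By (1), the policy loses at least $0.45>0.4$ there. Lemma 4.1 now gives $K\ge0.8\cdot2^{H-2}=2^H/5$. ∎
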